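# The Two-Thirds Exponent of Stochastic Convex Minimization with Inexact Subgradients and Sub-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a convex function on $\mathbb R^n$ from noisy subgradients when the Lipschitz constant may enter the complexity only logarithmically. Let $\kappa=\sigma D/\varepsilon$, where $\sigma$ is the noise level, $D$ bounds the norm of a minimizer, and $\varepsilon$ is the accuracy. For anisotropic noise, the published bound is $\widetilde O(n+n\kappa^2)$ oracle calls. When the noise is sub-Gaussian with respect to a known matrix of trace at most $\sigma^2$, we give a method that needs $\widetilde O(n+n\kappa^{2/3}+\kappa^{10/3})$ calls. The method tolerates adaptively chosen subgradient inexactness of a small constant times $\varepsilon$. For such inexact oracles, and a sufficiently large Lipschitz constant, we prove a matching lower bound $\widetilde\Omega(n\kappa^{2/3})$ when $\operatorname{polylog}(n)\le\kappa\le n^{3/8}$. The upper bound also holds for exact subgradients; the lower bound does not cover them.

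## 1 Introduction

Guarantees for stochastic first-order methods usually have two terms. One reflects the continuity of the mapping. The other, of order $\sigma D/\sqrt T$ after $T$ oracle calls, reflects the noise. Juditsky et al. (2011) proved such a bound for variational inequalities (VIs). Chakraborty et al. (2026) attain it with a single extra-gradient method for all $(\delta,L)$-continuous mappings, a class that includes inexactly computed ones. These bounds are free of the dimension $n$ and polynomial in the continuity constants. For a convex $G$-Lipschitz function they give $O(G^2D^2/\varepsilon^2+\kappa^2)$ calls.

Without noise, the polynomial dependence on continuity can be removed: cutting-plane methods need $\widetilde O(n)$ calls (Nemirovski & Yudin, 1983). The price of noise for such methods is poorly understood. Averaging a batch for every cut gives $\widetilde O(n+n\kappa^2)$ (Gladin & Zainullina, 2021; Sidford & Zhang, 2023; Marsden et al., 2025, Corollary 4).

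The closest earlier work is Marsden et al. (2025). They obtain $\widetilde O(n+\kappa^2)$ for isotropic noise and ask whether bounded variance suffices for this rate. For sub-Gaussian noise with matrix $\Sigma$, their bound is $\widetilde O(n+n\|\Sigma\|D^2/\varepsilon^2)$. This is again of order $n\kappa^2$ as soon as one direction carries a constant share of the noise.

**Contributions:**

(1) For sub-Gaussian noise with a known matrix of arbitrary spectrum, we reduce the coefficient of $n$ from $\kappa^2$ to $\kappa^{2/3}$, at an additive cost $\widetilde O(\kappa^{10/3})$ (Corollary 4.2). No smoothness and no function values are used.

(2) We show that the exponent $2/3$ is optimal when the oracle may return adaptively chosen $\delta$-subgradients with $\delta$ a constant fraction of $\varepsilon$ (Theorem 5.1). This determines the complexity of that model, up to logarithms, in the high-dimensional range of Corollary 5.2.

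The method stores cuts that are far too inaccurate to localize a solution, and uses them as a preconditioner. It repairs their offsets as the iterates move. Convexity makes the repair cheap, because a nearly optimal point nearly satisfies every true cut.

Several ingredients come from earlier work:

- The preconditioner is updated by space dilation (Shor, 1985) and analyzed through its determinant (Hazan et al., 2007).
- The centers are perturbed leaders (Abernethy et al., 2014), with a second-order penalty as in Steinhardt & Liang (2014).
- Their movement is bounded by the Steiner-point argument of Bubeck et al. (2020) and Sellke (2020). Martínez-Rubio & Guzmán (2026) and Loginov et al. (2026) use slowly moving centers in noiseless optimization.
- The hard instance combines a chain (Nemirovski, 1994), a wall in the spirit of Bubeck et al. (2019), and a random $\ell_\infty$ term like that of Marsden et al. (2022).

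**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_B^2=\langle Bv,v\rangle$. The vector $q|_{\mathcal I}$ agrees with $q$ on the index set $\mathcal I$ and vanishes elsewhere. The letter $C$ denotes absolute constants. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(2+n+\kappa+GD/\varepsilon)$.

## 2 Problem Formulation

We minimize a convex function $f:\mathbb R^n\to\mathbb R$.

**Assumption 2.1.** The function $f$ has a minimizer $u$ with $\|u\|\le D$.

Put $\operatorname{gap}(z)=f(z)-f(u)$. A call at $z$ returns $F(z)+Z$.

**Assumption 2.2.** We have $\|F(z)\|\le G$ and
$$f(z')\ge f(z)+\langle F(z),z'-z\rangle-\delta\qquad\forall z'\in\mathbb R^n.\tag{1}$$
The oracle may choose $F(z)$ when $z$ is first queried, depending on the past. It keeps this choice at later calls at $z$.

This covers every fixed subgradient selection ($\delta=0$). It also covers approximate subgradients computed by a warm-started inner solver and then cached. See Devolder et al. (2014) for sources of inexactness.

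We say that a random vector $Y$ has *proxy* $\Xi$ if $\mathbb E e^{\langle Y,v\rangle}\le e^{\langle\Xi v,v\rangle/2}$ for all $v$.

**Assumption 2.3.** Given the past, $z$ and $F(z)$, the noise $Z$ has proxy $\Sigma$, where $\operatorname{tr}\Sigma\le\sigma^2$.

The law of $Z$ may depend on $z$. A method knows $D,G,\Sigma$ and $\varepsilon$. We count oracle calls only.

**Remark 2.4.** A known closed convex constraint set $X$ is handled by minimizing $f+G\operatorname{dist}(\cdot,X)$ and projecting the output onto $X$.

## 3 Algorithm

Rescale so that $D=1$ and $\delta\le1$. We aim at a gap bounded by an absolute constant. For a sufficiently large absolute constant $A$, set
$$\Lambda=\lceil A\log(2+n+G+\sigma)\rceil,\qquad R=\lceil\Lambda^{11}(1+\sigma)^{2/3}\rceil,\qquad m=n+R^4,$$
$$J=R\Lambda^4,\quad N=m\Lambda^3,\quad \Theta=R/\Lambda^2,\quad L=\lceil\log_2R\rceil,\quad Q=\Lambda^{33}\Sigma/R,\quad B=Q+RI.$$
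Then $\operatorname{tr}Q\le R^2$, and $G+1,m,J,N\le e^{\Lambda/100}$. We use without comment that $\Lambda$ is large.

The method has $J$ rounds of at most $m$ steps. The choice of $R$ has a simple reason. A cut averaged over $R$ samples has error about $\sigma/\sqrt R$, and we repair about one unit of error per round. So we need $R\approx\sigma/\sqrt R$.

### 3.1 Stored cuts and runs

The method stores at most $N$ cuts, numbered in order of creation. Cut $i$ has an anchor $y_i$, a class $k_i\in\{0,\dots,L\}$, a weight $w_i\in(0,2^{-k_i}]$, and the average $\bar g_i$ of $R$ calls at $y_i$. Its estimated slack is
$$\hat r_i(z)=w_i\big(\langle\bar g_i,y_i-z\rangle+1\big).$$
A cut is *live* until it is *retired*. Vectors indexed by cuts are padded with zeros to lie in $\mathbb R^N$.

Each round performs one run, with a center $c$, a level $\ell\in\{0,\dots,L\}$ and targets $h_i$. Let $S_\ell$ be the diagonal matrix with entries $\theta_i=2^{k_i-\ell}$ if $k_i\le\ell$, and $\theta_i=0$ otherwise. Put $s_i(z)=\theta_i(\hat r_i(z)-h_i)$. The run maintains the maximizer $z$ of the concave quadratic
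$$\Phi(z)=\operatorname{Lin}(z)-\sum_{i\text{ free}}\tfrac12s_i(z)^2-\sum_{i\text{ frozen}}\big(\lambda_is_i(z)-\tfrac12\lambda_i^2\big)-\tfrac m2\|z-c\|_B^2 .$$
Here $\operatorname{Lin}$ is affine, and each live cut is either free or frozen. For a free cut, $\lambda_i$ denotes $s_i(z)$ at the current maximizer. For a frozen cut, $\lambda_i$ is fixed. Put
$$H=mB+\sum_{i\text{ free}}\nabla s_i\nabla s_i^\top,\qquad \nu=\big(\|\lambda\|^2+m\|z-c\|_B^2\big)^{1/2}.$$

**Algorithm 1 (one run).**

1. Set $\operatorname{Lin}=0$. Let $z$ minimize $\sum_{i\text{ live}}\max_{|t|\le\Theta}\big(ts_i(z)-t^2/2\big)+\frac m2\|z-c\|_B^2$. Freeze each cut with $|s_i(z)|\ge\Theta$ at $\lambda_i=\Theta\operatorname{sign}s_i(z)$. The other live cuts are free.
2. While fewer than $m$ steps have been made and $\nu\le\Lambda\sqrt m$, make the following step.
   - Call the oracle at $z$ to get $g^0$. Set $w=1/\max\{2^\ell,\|g^0\|_{H^{-1}}\}$. The step is *small* if $w=2^{-\ell}$, and *large* otherwise.
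   - If the step is large, toss a coin with head probability $1/R$. On heads, provided fewer than $N$ cuts have been created, create a free cut with anchor $z$, class $\ell$, weight $w$ and target $w$.
   - Call the oracle at $z$ again to get $g$. Add $w(\langle g,z-\cdot\,\rangle+1)$ to $\operatorname{Lin}$ and recompute $z$. Freeze every free cut with $|\lambda_i|\ge\Theta$ at its current value.
3. Return $z,\lambda,\nu$. The run *succeeds* if it made at least $m/2$ small steps.

### 3.2 Centers

The outer loop proposes $x_j=(c_j,\xi_j)$ in $\mathcal K=\{\|c\|\le1\}\times\mathbb R_+^N$. The point $c_j$ is a guess for $u$, and $\xi_j$ is a guess for the true slacks of the cuts at $u$. Round $j$ returns vectors $p_j,\mu_j$. For $x=(c,\xi)$ define
$$A_j(x)=\langle p_j,c-c_j\rangle+\langle\mu_j,\xi-\xi_j\rangle,\qquad \beta_{j,i}=\frac\Theta J+\frac{4\mu_{j,i}^2}\Theta,$$
$$\psi_j(x)=A_j(x)-\tfrac12|A_j(x)|-\langle\beta_j,\xi\rangle,$$
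$$\operatorname{Reg}(x)=\frac{mJ}2\|c\|^2+100\,\Theta\sum_{i=1}^N(\xi_i\log\xi_i-\xi_i+1).$$
With $\gamma\sim\mathcal N(0,I_n)$, the proposal is
$$x_j=\mathbb E_\gamma\operatorname*{argmax}_{x\in\mathcal K}\Big\{\sum_{l<j}\psi_l(x)-\operatorname{Reg}(x)+m\Lambda^2\langle Q^{1/2}\gamma,c\rangle\Big\}.\tag{2}$$

### 3.3 The complete method

Let $\mathcal I_j$ be the set of cuts live at the start of round $j$. The method records *test vectors* in $\mathbb R^N$. Restrict each test vector recorded before round $j$ to the cuts of $\mathcal I_j$ of each single class. Let $U_j$ be the span of these restrictions, and let $P_j$ be the orthogonal projector onto $U_j$.

**Algorithm 2.** Set $\ell_0=L$. For $j=0,\dots,J-1$:

1. Compute $(c_j,\xi_j)$ by (2).
2. For $i\in\mathcal I_j$, obtain a new answer $g_i'$ at $y_i$ and put $\zeta_i'=w_i\langle\bar g_i-g_i',y_i-c_j\rangle$. Give these cuts the targets $h=\xi_j+P_j\zeta'$.
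3. Run Algorithm 1 with center $c_j$ and level $\ell_j$. Put $\vartheta=\min\{1,2\Lambda\sqrt m/\nu\}$, $\lambda^j=\vartheta\lambda$, $\nu_j=\vartheta\nu$ and $\mu_j=S_{\ell_j}\lambda^j$.
4. For each live cut, obtain a new answer $g_i''$ at $y_i$. Put
$$p_j=\vartheta mB(z-c_j)-\sum_i\mu_{j,i}w_i(\bar g_i-g_i'').$$
5. Retire each cut with $\sum_{l\le j}(\lambda_i^l)^2\ge\Theta^2$. Record the test vectors $\lambda^j|_{\mathcal I_j}$ and $\mathbf 1|_{\mathcal I_{j+1}}$.
6. Set $\ell_{j+1}=\max\{\ell_j-1,0\}$ if the run succeeded, and $\ell_{j+1}=L$ otherwise.

Output the average $\hat z$ of the query points of all small steps at level $0$, or the origin if there are none.

## 4 Convergence Rate Analysis

**Theorem 4.1.** Let Assumptions 2.1–2.3 hold with $D=1$ and $\delta\le1$. Algorithm 2 makes at most $5(n+R^4)R\Lambda^7$ oracle calls. With probability at least $2/3$ it satisfies $\operatorname{gap}(\hat z)\le C_0$, where $C_0\ge1$ is an absolute constant.

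Measuring lengths in units of $D$ and values in units of $\varepsilon/C_0$ gives the main upper bound.

**Corollary 4.2.** Let Assumptions 2.1–2.3 hold with $0\le\delta\le\varepsilon/C_0$. Then an $\varepsilon$-minimizer can be found with probability at least $2/3$ in
$$\widetilde O\Big(n+n\Big(\frac{\sigma D}\varepsilon\Big)^{2/3}+\Big(\frac{\sigma D}\varepsilon\Big)^{10/3}\Big)$$
oracle calls.

The proof has four parts. The centers have small regret and move slowly (Lemma B.1). Each run gives a valid inequality for the outer loop, up to the unrepaired offset error (Lemma B.2). This error is negligible in total (Lemma C.1). Finally, few steps are large (Lemma C.2).

## 5 Lower Bound

**Theorem 5.1.** For each $\eta\in(0,1]$ there are $c_\eta,C_\eta>0$ with the following property. Let $n\ge2$, $\delta=\eta\varepsilon$, $G\ge n\varepsilon/D$ and $C_\eta\log n\le\kappa^{2/3}\le\sqrt n$. Suppose a randomized method makes at most $T$ calls and finds an $\varepsilon$-minimizer with probability at least $2/3$ whenever Assumptions 2.1–2.3 hold. Then
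$$T\ge c_\eta\,\frac{n\,\kappa^{2/3}}{\log^{4/3}n}.$$
This holds already for Gaussian noise with a fixed, known covariance.

The hard oracle uses the adaptive choice allowed in Assumption 2.2. Combining the two bounds gives the following.

**Corollary 5.2.** Let $n\ge2$, $\delta=\varepsilon/C_0$, $G\ge n\varepsilon/D$ and $C\log^{3/2}n\le\kappa\le n^{3/8}$. The oracle complexity under Assumptions 2.1–2.3 is
$$\widetilde\Theta\big(n(\sigma D/\varepsilon)^{2/3}\big).$$

## 6 Conclusion

In the range of Corollary 5.2, sub-Gaussian noise with a known matrix multiplies the cost of cutting-plane minimization by $\kappa^{2/3}$, up to logarithms, when the subgradients may be adaptively inexact. For exact subgradients we prove only the upper bound. Our results therefore do not decide the question of Marsden et al. (2025) as they posed it. We also leave open whether the exponent $2/3$ is attainable under a variance bound alone, or for monotone VIs, and whether the additive term can be reduced to $\kappa^2$.

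## A Auxiliary Results

**Lemma A.1** (cf. Hsu et al., 2012). If $Y$ has proxy $\Xi$, then $\mathbb P(\|Y\|^2>2\operatorname{tr}\Xi+4t\|\Xi\|)\le e^{-t}$.

*Proof.* Assume $\|\Xi\|=1$. For an independent standard Gaussian $\gamma$,
$$\mathbb Ee^{\|Y\|^2/4}=\mathbb Ee^{\langle Y,\gamma\rangle/\sqrt2}\le\det(I-\Xi/2)^{-1/2}\le e^{\operatorname{tr}\Xi/2}.$$
Apply Markov's inequality. ∎

Steps are made only when $\nu\le\Lambda\sqrt m$. So every step of round $j$ is made at a point with $\|z-c_j\|_B\le\Lambda$, and hence $\|z\|\le2$. In particular $\|y_i\|\le2$.

Let $Z_i=\bar g_i-F(y_i)$. Write $\hat r_i=r_i+\zeta_i$, where
$$r_i(z)=w_i\big(\langle F(y_i),y_i-z\rangle+1\big),\qquad \zeta_i(z)=w_i\langle Z_i,y_i-z\rangle .$$
These quantities are zero for indices that are never used. By (1),
$$0\le r_i(u)\le3G+1,\qquad r_i(z)\ge-w_i\operatorname{gap}(z).\tag{3}$$
Put $\zeta^j=\zeta(c_j)|_{\mathcal I_j}$ and $\omega=\Lambda^{-15}$.

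**Lemma A.2.** There is an event $\mathcal E$ of probability at least $1-e^{-\Lambda/3}$ on which the following hold in all rounds.

- (a) The noise of every call has norm at most $\sqrt m/4$.
- (b) The noise contributes at most $m$ in absolute value to the final $\operatorname{Lin}(u)$.
- (c) $\|P_j(\zeta^j-\zeta')\|\le\sqrt m$.
- (d) $\|\sum_i\mu_{j,i}w_i(g_i''-F(y_i))\|\le\sqrt m\,\|\mu_j\|$.
- (e) $\|Z_i\|\le\omega R$ for all $i$, and $|\zeta_i(c_j)|\le\omega\Lambda$ if cut $i$ is created in round $j$.
- (f) Every signed sum of at most $R$ distinct $Z_i$ has $B^{-1}$-norm at most $\omega R$.
- (g) The total number of large steps is at most $2R(\#\text{heads}+\Lambda)$.

*Proof.* Proxies add along martingales. Parts (a)–(e) follow from Lemma A.1 with $t=\Lambda$ and from $m\ge R\Lambda^{33}\sigma^2$. The proxies in (a)–(d) are, respectively,
$$\Sigma,\qquad 9m\sigma^2,\qquad 9\sigma^2P_j,\qquad \|\mu_j\|^2\Sigma,$$
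and $P_j$ has rank at most $2J\Lambda$. For (e), $Z_i$ has proxy $\Sigma/R=\Lambda^{-33}Q$, and $y_i-c_j$ is fixed before the batch is drawn.

For (f), fix the indices and signs. The sum multiplied by $B^{-1/2}$ has proxy $R\Lambda^{-33}B^{-1/2}QB^{-1/2}$. This matrix has trace at most $R^2\Lambda^{-33}$ and norm at most $R\Lambda^{-33}$. Use $t=R\Lambda$ and a union bound over at most $(2N+1)^R$ choices.

For (g), the process $\exp(\#\text{large steps}/(2R)-\#\text{heads})$ is a supermartingale. Markov's inequality and a union bound over all events finish the proof. ∎

By (f), for any $v$ the $R$ largest numbers $|\langle Z_i,v\rangle|$ have sum at most $\omega R\|v\|_B$. So each of the others is at most $\omega\|v\|_B$. Thus on $\mathcal E$, for all $q\in\mathbb R^N$ and $v\in\mathbb R^n$,
$$\sum_i|q_i|\,|\langle Z_i,v\rangle|\le\omega\big(\|q\|_1+R\|q\|\big)\|v\|_B\le\sqrt m\,\|q\|\,\|v\|_B.\tag{4}$$

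## B Proofs for Section 3

### B.1 The centers

**Lemma B.1.** Suppose $\|p_j\|_{B^{-1}}\le6\Lambda m$ and $\|\mu_j\|_\infty\le2\Theta$ for all $j$. Then there are numbers $W_j\ge0$ such that
$$\sum_{j<J}\psi_j(x)+\frac12\sum_{j<J}W_j\le\operatorname{Reg}(x)+8mJ\qquad\forall x\in\mathcal K,\tag{5}$$
$$\|c_{j+1}-c_j\|_B\le1+W_j/m,\qquad\|\xi_j\|_1\le3\Lambda^6W_j.\tag{6}$$

*Proof.* Expectations in this proof are over $\gamma$ only. Fix $j$. For $s\in[0,1]$, add $s\psi_j$ to the objective in (2). Let $V^s$ be the maximum and $x^s=(c^s,\xi^s)$ the unique maximizer. Then $dV^s/ds=\psi_j(x^s)$. Define
$$W=W_j=\int_0^1\mathbb E\Big[\tfrac12|A_j(x^s)|+\langle\beta_j,\xi^s\rangle\Big]ds .$$
Then $\int_0^1\mathbb E|\psi_j(x^s)|\,ds\le3W$, so $\mathbb E|V^s-V^{s'}|\le3W$ for all $s,s'$. Since $\mathbb Ex^0=x_j$,
$$\mathbb E(V^1-V^0)=\int_0^1\mathbb E\big[\langle p_j,c^s-c^0\rangle+\langle\mu_j,\xi^s-\xi^0\rangle\big]ds-W.\tag{7}$$

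*Movement in the $Q$-norm.* The function $Y=V^s-V^0$ of $\gamma$ has gradient $m\Lambda^2Q^{1/2}(c^s-c^0)$. By the Gaussian Poincaré inequality its standard deviation is at most $2m\Lambda^2R$. For a unit vector $e$, integrate by parts and split at $|\langle e,\gamma\rangle|=\sqrt\Lambda$:
$$\mathbb E\langle e,\nabla Y\rangle=\mathbb E\big[\langle e,\gamma\rangle(Y-\mathbb EY)\big]\le6\sqrt\Lambda\,W+4m\Lambda^2Re^{-\Lambda/8}.$$
Therefore
$$\|\mathbb E(c^s-c^0)\|_Q\le\frac{6W}{m\Lambda^{3/2}}+\frac1\Lambda.\tag{8}$$

*Movement measured by the regularizer.* Put
$$\rho(x,x')=\frac{mJ}2\|c-c'\|^2+100\,\Theta\sum_i\Big(\sqrt{\xi_i}-\sqrt{\xi_i'}\Big)^2 .$$
Since $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, the Bregman divergence of $\operatorname{Reg}$ is at least $\rho$. The maximizers have positive $\xi$-coordinates, so optimality of $x^0$ gives $\rho(x^s,x^0)\le V^0-V^s+s\psi_j(x^s)$. The same argument applies to $x^1$. Hence
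$$\int_0^1\mathbb E\rho(x^s,x^0)\,ds\le6W,\qquad\int_0^1\mathbb E\rho(x^s,x^1)\,ds\le6W.\tag{9}$$

*Conclusion.* We have $\|v\|_B\le\|v\|_Q+\sqrt R\|v\|$. By (8) and (9), the $p_j$-term in (7) is at most
$$36W/\sqrt\Lambda+6m+21\sqrt{mW}/\Lambda .$$
For $a,b\ge0$, $t=|\sqrt a-\sqrt b|$ and $|\mu|\le2\Theta$,
$$\mu(a-b)\le|\mu|\,t\,(2\sqrt a+t)\le3\Theta t^2+\mu^2a/\Theta .$$
So the $\mu_j$-term in (7) is at most $0.18W+0.25W$. Altogether, $\mathbb E(V^1-V^0)\le7m-W/2$.

Sum this over $j$. The first expected maximum is at most $m\Lambda^2\sqrt{\operatorname{tr}Q}\le mJ$. The last is at least $\sum_j\psi_j(x)-\operatorname{Reg}(x)$. This proves (5).

The first bound in (6) follows from (8) at $s=1$, together with $\sqrt R\,\|c_{j+1}-c_j\|\le7\Lambda^{-2}\sqrt{W/m}$, which is a consequence of (9). For the second, use $\xi_i^0\le2\xi_i^s+2(\sqrt{\xi_i^s}-\sqrt{\xi_i^0})^2$, the bound $\beta_{j,i}\ge\Lambda^{-6}$, and (9). ∎

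### B.2 One round

Summing over the steps of round $j$, define
$$X_j=\sum_tw_t\big(\langle F(z_t),z_t-u\rangle+1\big).$$
By (1), each term is at least $w_t\operatorname{gap}(z_t)\ge0$.

With $S=S_{\ell_j}$, define the unrepaired error and the part of it removed in round $j$ by
$$e_j=(I-P_j)\zeta^j,\qquad e_j^+=(I-P_{j+1})\big(e_j|_{\mathcal I_{j+1}}\big),\qquad a_j^2=\|Se_j\|^2-\|Se_j^+\|^2,$$
where $a_j\ge0$. Each $U_j$ is a direct sum over classes, so every $P_j$ commutes with every $S_\ell$. Hence
$$a_j^2=\big\|Se_j|_{\mathcal I_j\setminus\mathcal I_{j+1}}\big\|^2+\|P_{j+1}Se_j\|^2.\tag{10}$$
Let $x^*=(u,r(u))$. It belongs to $\mathcal K$ by (3).

**Lemma B.2.** On $\mathcal E$, the hypotheses of Lemma B.1 hold, and
$$A_j(x^*)\ge X_j+\tfrac14\nu_j^2-29m-2\Lambda\sqrt m\,a_j.\tag{11}$$
If a run makes at least one step, then every cut frozen in it is retired at the end of the round.

*Proof.* After initialization, $z$ maximizes $\Phi$ and $\max\Phi\le0$. Creating or freezing a cut changes neither the maximizer nor the maximum.

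By Lemma A.2(a), $\|wg\|_{H^{-1}}\le2$ at every step. So a step raises $\max\Phi$ by at most $3$ and moves $z$ by at most $2$ in the $H$-norm. It therefore changes $\nu$ and each $\lambda_i$ by at most $2$. At the end of the run, $\max\Phi\le3m$ and $\|\lambda\|_\infty\le2\Theta$.

If a step was made, then $\nu\le\Lambda\sqrt m+2$ and $\vartheta=1$. This gives the last claim. If no step was made, then $\operatorname{Lin}=0$. In both cases $\vartheta\operatorname{Lin}=\operatorname{Lin}$.

We have
$$p_j=\vartheta mB(z-c_j)-\sum_i\mu_{j,i}w_iZ_i+\sum_i\mu_{j,i}w_i\big(g_i''-F(y_i)\big).$$
By the definition of $\nu_j$, (4) and Lemma A.2(d), each term has $B^{-1}$-norm at most $\sqrt m\,\nu_j\le2\Lambda m$. This verifies the hypotheses of Lemma B.1.

By optimality of $z$, the affine function $\operatorname{Lin}-\langle\lambda,s(\cdot)\rangle$ has gradient $mB(z-c_j)$. Its value at $c_j$ is $\max\Phi-\nu^2/2$. Evaluate it at $u$, multiply by $\vartheta$, and use Lemma A.2(b):
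$$X_j+\tfrac12\nu_j^2\le4m+\langle\mu_j,r(u)+\zeta(u)-h\rangle+\vartheta m\langle B(z-c_j),u-c_j\rangle .$$
Since $\zeta_i(u)=\zeta_i(c_j)-w_i\langle Z_i,u-c_j\rangle$, Lemma A.2(d) gives
$$X_j+\tfrac12\nu_j^2\le4m+A_j(x^*)+2\sqrt m\,\nu_j+\langle\mu_j,\zeta(c_j)+\xi_j-h\rangle .\tag{12}$$

We split the last term between new and old cuts.

- At most $m$ cuts are created in the round. For each of them, $h_i\in(0,1]$ and $|\zeta_i(c_j)|\le1$. Also $\xi_{j,i}\le1$, because coordinate $i$ occurs in no earlier $A_l$. These cuts contribute at most $2\sqrt m\,\nu_j$.
- On $\mathcal I_j$ we have $\zeta(c_j)+\xi_j-h=e_j+P_j(\zeta^j-\zeta')$. The second summand contributes at most $\sqrt m\,\nu_j$ by Lemma A.2(c). Since $\lambda^j|_{\mathcal I_j\cap\mathcal I_{j+1}}\in U_{j+1}$, (10) gives $\langle\mu_j,e_j\rangle=\langle\lambda^j,Se_j\rangle\le\nu_ja_j$.

Insert these bounds in (12). Then use $5\sqrt m\,\nu_j\le\nu_j^2/4+25m$ and $\nu_j\le2\Lambda\sqrt m$. ∎

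## C Proofs for Section 4

On $\mathcal E$, put $\mathcal T=\sum_{j<J}(X_j+\nu_j^2+W_j)$ and $\alpha=\sqrt m\sum_{j<J}a_j$.

### C.1 The offset error

**Lemma C.1.** On $\mathcal E$, $\alpha\le\Lambda^{-2}(mJ+\mathcal T)$.

*Proof.* Let
$$v_j=\|S_{\ell_j}e_j\|_1,\qquad d_j=\|c_{j+1}-c_j\|_B+\Lambda,\qquad\Delta_j=\zeta^{j+1}-\zeta^j|_{\mathcal I_{j+1}} .$$
For $i\in\mathcal I_{j+1}$, entry $i$ of $\Delta_j$ is $-w_i\langle Z_i,c_{j+1}-c_j\rangle$, plus $\zeta_i(c_j)$ if the cut is new. By (4) and Lemma A.2(e),
$$|\langle q,\Delta_j\rangle|\le\omega d_j\big(\|q\|_1+R\|q\|\big)\quad\forall q,\qquad\|\Delta_j\|\le\sqrt m\,d_j.\tag{13}$$
Since $\theta_iw_i\le2^{-\ell}$ at level $\ell$, Lemma A.2(e) also gives $\|S_{\ell_j}e_j\|\le3\cdot2^{-\ell_j}\omega R\sqrt N$. As $m\ge R^4$, this yields
$$R\,\|S_{\ell_j}e_j\|\le m,\qquad v_j\le2^{-\ell_j}Rm.\tag{14}$$

A test vector recorded before round $j$ is supported on cuts created before round $j$, and retirement is permanent. Therefore
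$$U_j|_{\mathcal I_{j'}}\subseteq U_{j'}\qquad(j\le j').\tag{15}$$

*Step 1: convexity bounds the error in $\ell_1$.* We claim that
$$v_{j+1}\le C\Lambda^6\big(m+X_j+W_j+\sqrt m\,a_j\big).\tag{16}$$
If run $j$ fails, then $\ell_{j+1}=L$, and (14) gives $v_{j+1}\le m$.

Suppose run $j$ succeeds, and write $S=S_{\ell_j}$. One of its small steps is made at a point $z$ with $2^{-\ell_j}\operatorname{gap}(z)\le2X_j/m$. By Lemma B.2, the cuts in $\mathcal I=\mathcal I_j\cap\mathcal I_{j+1}$ are free throughout the run, so $\|s(z)|_{\mathcal I}\|\le\Lambda\sqrt m$. On $\mathcal I$, the definitions of $s$ and $h$ give
$$Se_j=s(z)-Sr(z)+S\xi_j-SP_j(\zeta^j-\zeta')-S\big(\zeta(z)-\zeta(c_j)\big).$$
By (3), every entry of $-Sr(z)$ is at most $2X_j/m$. The last two terms have norms at most $\sqrt m$ and $\Lambda\sqrt m$, by Lemma A.2(c) and (4). So the positive part satisfies
$$\big\|[Se_j|_{\mathcal I}]_+\big\|_1\le3\Lambda\sqrt{Nm}+2NX_j/m+\|\xi_j\|_1 .$$

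By (15), $e_{j+1}=(I-P_{j+1})(e_j|_{\mathcal I}+\Delta_j)$. Then (10) and (13) give
$$\|Se_{j+1}-Se_j|_{\mathcal I}\|_1\le\sqrt N\,(a_j+\sqrt m\,d_j).$$
The entries of $e_{j+1}$ sum to zero on each class, because $\mathbf 1|_{\mathcal I_{j+1}}$ is a test vector. Hence $\|Se_{j+1}\|_1=2\|[Se_{j+1}]_+\|_1$. Finally, $S_{\ell_{j+1}}\le2S$ entrywise. Together with (6), this proves (16).

*Step 2: an error that is small in $\ell_1$ grows slowly in $\ell_2$.* Let $j<j'$ and $S=S_{\ell_{j'}}$. By (15), the vector $\zeta^{j'}$ differs from $\big(e_j^++\sum_{l=j}^{j'-1}\Delta_l\big)|_{\mathcal I_{j'}}$ by an element of $U_{j'}$. Hence
$$\|Se_{j'}\|^2=\Big\langle Se_{j'},\,Se_j^++\sum_{l=j}^{j'-1}S\Delta_l\Big\rangle .$$
Young's inequality, (13) and (14) give
$$\|Se_{j'}\|^2\le\|Se_j^+\|^2+2\omega\,(v_{j'}+m)\sum_{l=j}^{j'-1}d_l.\tag{17}$$

Group the rounds by their level and by $\lfloor\log_2(1+v_j/m)\rfloor$. By (14) there are at most $\Lambda^2$ groups. Apply (17) to consecutive members of a group $\mathcal G$. For its first member use $j=0$, where $e_0=e_0^+=0$. The terms telescope:
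$$\sum_{j\in\mathcal G}a_j^2\le2\omega\max_{j\in\mathcal G}(v_j+m)\sum_{l<J}d_l .$$
Apply the Cauchy–Schwarz inequality within each group and then across groups:
$$\alpha^2\le4\Lambda^2\omega\Big(m\sum_{l<J}d_l\Big)\sum_{j<J}(v_j+m).$$
By (6), $m\sum_ld_l\le2\Lambda(mJ+\mathcal T)$. With (16) and $v_0=0$, we obtain $\alpha^2\le C\Lambda^{-6}(mJ+\mathcal T+\alpha)^2$. The lemma follows. ∎

### C.2 The number of large steps

**Lemma C.2.** On $\mathcal E$, there are at most $22Rm\Lambda^2$ large steps.

*Proof.* Since $\|\lambda^j\|^2\le4\Lambda^2m$, at most $4\Lambda^2mJ/\Theta^2\le m$ cuts are ever retired.

Count a cut from its creation until it is retired, or is frozen in a run that makes a step. By Lemma B.2, at most $m$ cuts ever stop being counted. For each level $\ell$, let $H_\ell$ be the matrix $H$ formed from the counted cuts at that level. Consider
$$\sum_{\ell=0}^L\log\frac{\det H_\ell}{\det(mB)} .$$
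Since $\|\nabla s_i\|\le G+R$, this sum stays in $[0,n\Lambda^2]$. It drops by at most $\Lambda^2$ when a cut stops being counted.

When a cut is created, $\|wg^0\|_{H^{-1}}=1$, so $\|w\bar g_i\|_{H^{-1}}\ge1/2$ by Lemma A.2(a). The sum then rises by at least $\log(5/4)>1/5$.

Hence at most $5\Lambda^2(n+m)\le10\Lambda^2m<N$ cuts are created. So every head creates a cut, and Lemma A.2(g) applies. ∎

### C.3 Proof of Theorem 4.1

The number of calls is at most $J(2m+2N)+NR\le5mR\Lambda^7$.

Work on $\mathcal E$. The retirement rule gives $\sum_j\mu_{j,i}^2\le5\Theta^2$ for each $i$. With (3), this yields
$$\operatorname{Reg}(x^*)+\sum_j\langle\beta_j,r(u)\rangle\le mJ+\frac{CR}\Lambda\|r(u)\|_1 .$$
If $t\ge a-b$ with $a,b\ge0$, then $t-|t|/2\ge a/2-3b/2$. Apply this to (11) and substitute in (5):
$$\tfrac18\mathcal T\le CmJ+3\Lambda\alpha+\frac{CR}\Lambda\|r(u)\|_1 .$$
By Lemma C.1,
$$\mathcal T\le CmJ+\frac{CR}\Lambda\|r(u)\|_1\qquad\text{on }\mathcal E.\tag{18}$$

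If a step creates cut $i$, then $r_i(u)$ equals that step's term in $X_j$. This term is nonnegative and is fixed before the coin is tossed. Also $X_j\le m(3G+1)$ always. Therefore
$$R\,\mathbb E\|r(u)\|_1\le\mathbb E\sum_jX_j\le\mathbb E[\mathcal T\mathbf 1_{\mathcal E}]+mJ .$$
Taking expectations in (18) gives $\mathbb E[\mathcal T\mathbf 1_{\mathcal E}]\le CmJ$. By Markov's inequality, with probability at least $2/3$ the event $\mathcal E$ holds and $\mathcal T\le CmJ$. Assume this from now on.

A failed run either has $\nu_j\ge\Lambda\sqrt m$ or makes more than $m/2$ large steps. By the bound on $\mathcal T$ and Lemma C.2, at most $CJ/\Lambda^2$ runs fail. The start and each failure are followed by at most $L$ consecutive successes above level $0$. Since $L+1\le\Lambda$, at least $J/2$ runs succeed at level $0$.

These runs contain at least $mJ/4$ small steps, and small steps at level $0$ have weight $1$. By convexity,
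$$\operatorname{gap}(\hat z)\le\frac4{mJ}\sum_jX_j\le C_0.\qquad∎$$

## D Proof of Theorem 5.1

Rescale so that $\varepsilon=1/2$ and $D=4$. Then $\kappa=8\sigma$, $G\ge n/8$, and $\delta=3b$ with $b=\eta/6$. Set
$$k=\big\lfloor c_1(\sigma^2/\log n)^{1/3}\big\rfloor,\qquad d=k\lceil C_1\log n\rceil,\qquad\Gamma=100\sqrt k/b .$$
Depending on $\eta$, choose $C_1$ large, then $c_1$ small, then $C_\eta$ large. The hypotheses then ensure that $n$ is large and
$$k\ge2,\qquad d\le n/2,\qquad dk\Gamma^2\le\sigma^2,\qquad4\Gamma\sqrt n\le G.$$
Treat the output as one more query. It suffices to show that $T\le c_2nk/\log n$ queries are too few, for a small absolute constant $c_2$. We use a random instance, so we may assume that the method is deterministic.

**The instance.** Write $z=(x,y)\in\mathbb R^{n-d}\times\mathbb R^d$. Let $M$ be an $(n-d)\times d$ standard Gaussian matrix with rows $M_i$. Let $y^*$ be uniform on $\{\pm d^{-1/2}\}^d$.

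Split the coordinates of $y$ into $k$ equal blocks. Let $y^j$ keep the first $j$ blocks of $y^*$ and vanish elsewhere. The vectors $q_j=\sqrt k\,(y^j-y^{j-1})$ are orthonormal. Put $\mathcal C_j=\operatorname{conv}\{y^0,\dots,y^j\}$ and
$$f_j(z)=\max\Big\{\Gamma\|\sqrt n\,x-My\|_\infty,\ \ \Gamma\operatorname{dist}(y,\mathcal C_j),\ \ \max_{i\le j}\big(1-\sqrt k\langle q_i,y\rangle\big)\Big\}.$$
The objective is $f=f_k$. Its minimum value $0$ is attained at $(My^*/\sqrt n,y^*)$. With probability at least $0.99$ we have $\|M\|\le3\sqrt n$. Then this minimizer has norm at most $4$, and every $f_j$ is $G$-Lipschitz.

The noise is $\mathcal N(0,k\Gamma^2I_d)$ in $y$ and zero in $x$.

The oracle keeps a stage $j$, initially $1$. At a new point $z$, if $j<k$ and $f_j(z)<1-b$, it increases $j$ by one. It then takes $F(z)$ to be a subgradient of an active piece of $f_j$. It prefers a signed row of the first term and breaks remaining ties by a fixed order.

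**Step 1: the answers satisfy (1) with high probability.** For $i>j$,
$$\sqrt k\,|\langle q_i,y\rangle|\le\sqrt k\operatorname{dist}(y,\mathcal C_j)\le b\,f_j(z).$$
Hence $f_j(z)<1-b$ implies $f_{j+1}(z)\ge1-b$. So every answer chosen at a stage $j<k$ has $f_j(z)\ge1-b$. Consequently
$$f(z)\le\max\{f_j(z),\,1+bf_j(z)\}\le f_j(z)+2b .$$
It remains to check that
$$f_j(z)+\langle F(z),z'-z\rangle\le f(z')+b\qquad\forall z'.\tag{19}$$

This is clear for the affine pieces, which are also pieces of $f$. For the distance term, let $v$ be the unit normal pointing from $\mathcal C_j$ to $y$. Then (19) holds if $\langle v,y^l-y^j\rangle\le b/\Gamma$ for all $l>j$.

The interaction up to an answer at stage $j$ does not use the later blocks of $y^*$. By Hoeffding's inequality, the condition fails at some call with probability at most $Tk\exp(-db^2/(2\Gamma^2))\le0.01$, by the choice of $C_1$.

Let the actual oracle return an exact subgradient whenever (19) fails. It then always satisfies (1), and with probability at least $0.99$ it agrees with the oracle above at every call. We analyze the latter.

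Taking $z'=z$ in (19) shows that every point answered at a stage below $k$ has $f(z)\ge1-2b>1/2$. So it suffices to show that stage $k$ is unlikely to be reached.

**Step 2: advancing requires many independent directions.** Suppose stage $k$ is reached. Let $(x^{(j)},y^{(j)})$ be the query that ends stage $j$, and let $Y$ have columns $y^{(1)},\dots,y^{(k-1)}$. Put $K_{ij}=\Gamma\langle q_i,y^{(j)}\rangle$. From $f_j(x^{(j)},y^{(j)})<1-b$ we get
$$K_{jj}\ge100,\qquad\sum_{i>j}K_{ij}^2\le1 .$$

Build $I+K^\top K$ by adding the outer products of the rows of $K$, from last to first. If $E$ is the current matrix, adding row $K_j$ multiplies the determinant by
$$1+\|K_j\|_{E^{-1}}^2\ge K_{jj}^2/E_{jj}\ge5000\ge e^8 .$$
Since the $q_i$ are orthonormal,
$$\det(I+\Gamma^2Y^\top Y)\ge\det(I+K^\top K)\ge e^{8(k-1)}.\tag{20}$$
The first term of $f_j$ also gives, for every row $i$,
$$\|\Gamma Y^\top M_i-t_i\|^2\le k-1,\qquad t_i=\big(\Gamma\sqrt n\,x_i^{(j)}\big)_{j<k}.\tag{21}$$

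**Step 3: counting.** By symmetry of the noise, we may generate the answers as follows. For each row $i$, draw a list of copies of $\Gamma M_i$ with independent $\mathcal N(0,k\Gamma^2I_d)$ errors. A call answered by row $i$ uses the next copy, with the appropriate sign. Other calls use a separate list of noise vectors. Given its first $k$ copies, $M_i$ is Gaussian with covariance $I/2$.

Describe each call by a symbol that records the signed row used, if any, and whether the stage advanced. There are at most $(4n+2)^T$ strings of symbols.

Fix a string with $k-1$ advances. At most $T/k\le n/4$ rows occur in it more than $k$ times. Call the other rows *rare*; there are at least $n/4$ of them. Condition on $y^*$, the separate noise list, all data of the non-rare rows, and the first $k$ copies of each rare row.

Together with the string, these data determine all queries, and hence $Y$ and the $t_i$. The rare rows remain independent Gaussians with covariance $I/2$. The string can occur only if (20) and (21) hold. Under (20), a rare row satisfies (21) with conditional probability at most
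$$e^{k-1}\,\mathbb E\exp\big(-\|\Gamma Y^\top M_i-t_i\|^2\big)\le e^{k-1}\det(I+\Gamma^2Y^\top Y)^{-1/2}\le e^{-3(k-1)} .$$
So stage $k$ is reached with probability at most
$$(4n+2)^Te^{-3(k-1)n/4}\le0.01 .$$

Thus, with probability at least $0.97$, the instance is admissible and the method fails. By averaging, some admissible instance defeats the method with probability greater than $1/3$. Since $nk/\log n$ has order $n\kappa^{2/3}/\log^{4/3}n$, the theorem follows. ∎
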